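# Inapproximability and approximation algorithms for the electric vehicle routing problem with nonlinear charging functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The electric vehicle routing problem with nonlinear charging functions (E-VRP-NL) has been studied mainly through formulations, exact methods, and heuristics. We study its approximability and show that nonlinear charging is harder than linear charging. Call an instance *basic* if travel is symmetric, energy consumption is proportional to driving time, and route duration is unlimited. Unless NP has randomized quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm approximates basic instances with $n$ customers within a factor of $\log^{2-\varepsilon}n$, for any $\varepsilon>0$. This holds with only two charging technologies, each having two linear segments whose slopes are part of the input. In contrast, basic instances admit a polynomial-time $O(\log n)$-approximation if all charging functions are linear, with arbitrary rates, or if all stations share one nonlinear function. We also give a quasi-polynomial-time $O(\log^2 n)$-approximation for the general E-VRP-NL that respects the battery capacity and the duration limit exactly. The exponent 2 is therefore tight for quasi-polynomial time.

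# 1 Introduction

Planning the routes of electric vehicles (EVs) involves choosing both the order of the customer visits and the stops at charging stations (CSs). Models of these stops have gradually become more realistic. Erdoğan and Miller-Hooks (2012) assumed a full recharge in constant time. Felipe et al. (2014) allowed partial recharges and several linear technologies. Montoya et al. (2017) accounted for the slowing of the charging process as the state of charge (SoC) increases, which led to the E-VRP-NL.

Froger et al. (2019) developed stronger formulations for this problem, together with algorithms for the charging decisions on a fixed route. They observed that, under partial charging, either nonlinearity or the presence of several technologies is enough to make the charging amounts decisions that a model must track. Their best formulation solved all benchmark instances with 10 customers, but only a quarter of those with 20. Later exact methods, such as that of Nafstad et al. (2025), also handle both features. This work leaves two questions unanswered. Do these features make the routing problem intrinsically harder, or only harder to model? And what guarantee can any tractable relaxation or algorithm offer?

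The known guarantees concern simpler models. Khuller et al. (2011) studied tours with refueling at linear prices. Their ratio grows without bound as customers approach half the driving range from their nearest station, and it also depends on the spread of the prices. For stations with equal recharging times, Asghar and Tokekar (2023) obtained a logarithmic ratio, and they proposed unequal times or costs as future work. Their method builds on distance-constrained routing (Nagarajan and Ravi, 2012; see also Friggstad and Swamy, 2014). Nonlinear charging has been analyzed for origin–destination problems (Zündorf, 2014; Baum et al., 2019; Pulyassary et al., 2023). For the E-VRP-NL itself, we know of no published polylogarithmic guarantee and no superconstant lower bound.

We make three contributions. First, we prove a conditional lower bound of $\log^{2-\varepsilon}n$ for basic instances with two technologies. It applies even to estimating the optimal value, and hence to the linear relaxation of every efficiently constructible formulation. Second, we nearly match this bound in quasi-polynomial time for all instances. Third, we obtain the ratio $O(\log n)$ in polynomial time for basic instances with linear charging or with a single technology. On basic instances, the additional hardness therefore requires both nonlinearity and multiple technologies. Our hard instances use slope ratios that grow with $n$, and we show that some growth is necessary.

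The lower bound adapts the recursive construction of Halperin and Krauthgamer (2003) for the group Steiner tree problem. It needs two new ingredients. The first is a way of enforcing one-way travel in a symmetric network by means of charging functions. The second is a family of hard covering instances that is unaffected by the shortcuts that shared customers create.

Section 2 defines the problem. Section 3 establishes the lower bound. Sections 4 and 5 present the two algorithms, and Section 6 concludes. The proofs are collected in Appendix A.

# 2 The electric vehicle routing problem with nonlinear charging functions

## 2.1 Problem definition

We use the definition of Montoya et al. (2017) and Froger et al. (2019). The node set $V$ consists of a depot $0$, a set $I$ of $n\ge2$ customers, and a set $F$ of CSs. We write $F_0=F\cup\{0\}$. Driving from $u$ to $v$ takes time $t_{uv}\ge0$ and consumes energy $e_{uv}\ge0$. Both matrices have zero diagonal and satisfy the triangle inequality. Serving customer $i$ takes time $g_i\ge0$.

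The fleet is unlimited, and each EV leaves the depot with a full battery of capacity $Q$. Each CS $s$ has a concave, increasing, piecewise linear charging function. We use its inverse $C_s:[0,Q]\to\mathbb R$, which is convex and satisfies $C_s(0)=0$. Charging from SoC $a$ to SoC $b$ takes time $C_s(b)-C_s(a)$. A CS may be visited any number of times.

A route starts and ends at the depot, keeps the SoC in $[0,Q]$, and lasts at most $T_{max}$. The objective is to serve every customer with routes of minimum total duration, denoted by OPT. Data are rational and encoded in binary, and instances are assumed feasible. Quasi-polynomial time means $2^{(\log S)^{O(1)}}$ for inputs of size $S$.

**Definition 2.1.** *An instance is* basic *if $T_{max}=\infty$ and, in suitable units, $t_{uv}=e_{uv}=e_{vu}$ for all $u,v\in V$.*

## 2.2 Schedules and anchors

A *state* is a pair $(v,q)\in V\times[0,Q]$. A *schedule* moves between states by driving, charging, serving a customer, or discarding energy at no cost. We set $C_0\equiv0$, so that recharging at the depot represents the start of a new route.

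Discards and repeated visits give no advantage. We can skip superfluous visits, keep the discarded energy, and charge at each stop only if the SoC is below its planned departure value, and only up to that value. No route becomes longer.

Consider a schedule whose ends lie in $F_0$. Its *stops* $s_0,\dots,s_r$ are its two ends and the visits at which it charges. The part from $s_j$ to $s_{j+1}$ is *trip* $j$, and $L_j$ denotes the energy needed to drive it. Discards can be postponed to the next stop. The SoC is then determined by the departure values $b_j\in[L_j,Q]$ for $0\le j<r$. Let $a_{j+1}=b_j-L_j$, and let $a_0$ and $b_r$ be the initial and final SoC. The charging time is

$$\sum_{j=0}^{r}\big(C_{s_j}(b_j)-C_{s_j}(a_j)\big)^+. \tag{1}$$

Let $A$ consist of $0$, $Q/2$, $Q$, and the breakpoints of all functions $C_s$. An *anchor* is a state in $F_0\times A$. The following lemma is a version of the breakpoint arguments of Khuller et al. (2011), Zündorf (2014), and Pulyassary et al. (2023).

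**Lemma 2.1.** *Every schedule between two anchors can be replaced by one with the same end states, the same walk, and no larger duration, in which each trip begins or ends at an anchor.*

*Proof.* See Appendix A. ∎

# 3 A lower bound for the E-VRP-NL

## 3.1 From chain covering to vehicle routing

**Definition 3.1.** *A* chain covering instance *is an acyclic directed multigraph $D$ with a source $r$ and a sink $z$, in which every node lies on an $r$–$z$ path. Each arc has at most one color, and the arcs of each color lie on a common $r$–$z$ path. We denote by $\chi(D)$ the minimum number of $r$–$z$ paths that together contain every color.*

Fix a rational $h\in(0,1)$, and set $Q=1$ and $\mu=\min\{h,1-h\}/2$. Add an uncolored arc $(r,z)$ to $D$, which does not change $\chi(D)$. Number the arcs $1,\dots,m$ so that the numbers increase along every path. Let $x_a=\mu a/(2m)$ and $\kappa=4m$.

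We use two technologies. The function $C_{slow}$ has slope $1$ on $[0,h]$ and slope $\kappa$ on $[h,1]$. The other function is $C_{fast}=C_{slow}/\kappa$.

The customers are the colors, and service times are zero. Each node $v\ne r$ of $D$ gives a slow CS $v^-$. Each node $v\notin\{r,z\}$ also gives a fast CS $v^+$. The depot is denoted by $r^+$. We join these locations by the following undirected edges.

1. For $v\notin\{r,z\}$, an edge $v^-v^+$ of length $h$.
2. For an uncolored arc $(u,v)$, an edge $u^+v^-$ of length $1$.
3. For an arc $a=(u,v)$ of color $i$, a *long* edge $u^+i$ of length $\frac12+x_a$ and a *short* edge $iv^-$ of length $\frac12-x_a$.

Driving times and energy consumptions both equal the shortest path distances in this network.

Following an arc forward uses a full charge from a fast CS. Following it backward requires the expensive segment of a slow CS. At a customer, an EV coming from a fast CS can switch only to a later arc of the same color, and this arc is already reachable in $D$.

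**Proposition 3.1.** *The resulting basic instance satisfies $\frac{\mu\kappa}{2}\,\chi(D)\le \mathrm{OPT}\le 2\kappa\,\chi(D)$.*

*Proof.* See Appendix A. ∎

## 3.2 Hard instances of chain covering

A *label cover instance* consists of a bipartite graph $(X,Y,E)$, a label set $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge $(x,y)$. A labeling $\sigma$ satisfies this edge if $\pi_{xy}(\sigma(x))=\sigma(y)$.

We use the following consequence of the results of Arora et al. (1998) and Raz (1998). Given a 3SAT formula of size $N$ and $\gamma\in(0,1/2]$, one can construct a label cover instance in time $N^{O(\log(1/\gamma))}$ with two properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\gamma$ of the edges.

Identify $\Sigma$ with a cyclic group. Let $D_0$ be a single arc. The graph $D_k$ consists of *slots* placed in series, one for each $(v,\rho)\in(X\cup Y)\times\Sigma$. Slot $(v,\rho)$ consists of parallel copies of $D_{k-1}$, indexed by $(v,\rho,\sigma)$ for $\sigma\in\Sigma$. Thus $D_k$ has $M^k$ arcs, where $M=|X\cup Y||\Sigma|^2$.

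We define a random arc set $Z_k$ of $D_k$. The set $Z_0$ contains the single arc. For $k\ge1$, choose an edge $(x,y)$, a shift $s\in\Sigma$, and a subset $S\subseteq\Sigma$, uniformly and independently. Select the copies

$$(x,\sigma+s,\sigma)\ \text{ with }\pi_{xy}(\sigma)\in S,\qquad (y,\sigma+s,\sigma)\ \text{ with }\sigma\notin S. \tag{2}$$

Then $Z_k$ is the union of independent samples of $Z_{k-1}$, one in each selected copy.

At least one copy is always selected, and no slot contains two selected copies. By induction, $Z_k$ is nonempty and lies on one source–sink path. Securing this property is the purpose of the shifts. The use of complementary sets in (2) goes back to Lund and Yannakakis (1994). The recursive estimate in the next lemma follows the approach of Halperin and Krauthgamer (2003) and Halperin et al. (2007).

**Lemma 3.1.** *Let $H$ and $K$ be positive integers, $\eta=(H+8)^{-2}$, and $\gamma=\eta^3/(8K^2)$.*

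*(a) If some labeling satisfies every edge, then one source–sink path of $D_H$ meets every possible set $Z_H$.*

*(b) If no labeling satisfies more than a fraction $\gamma$ of the edges, then any $K$ source–sink paths of $D_H$ are all disjoint from $Z_H$ with probability at least $\exp(-8K/H)$.*

*Proof.* See Appendix A. ∎

## 3.3 Inapproximability

**Theorem 3.1.** *Fix a rational $h\in(0,1)$. Consider basic instances with two technologies whose charging functions have a single interior breakpoint, at SoC $hQ$, and differ only by a scaling of time. The slopes are part of the input. The following statements hold even for the task of estimating OPT.*

*(a) For some $c>0$, approximation within $c\log n$ is NP-hard.*

*(b) For every $\varepsilon>0$, no quasi-polynomial-time algorithm achieves the ratio $\log^{2-\varepsilon}n$, unless NP has randomized quasi-polynomial-time algorithms.*

*(c) No quasi-polynomial-time algorithm achieves a ratio $o(\log^2n/(\log\log n)^2)$, unless 3SAT has a randomized $2^{O(N^\delta)}$-time algorithm for every $\delta>0$.*

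*Proof.* See Appendix A. ∎

The theorem also limits what reformulation can achieve.

**Corollary 3.1.** *Suppose that NP has no randomized quasi-polynomial-time algorithms, and let $\varepsilon>0$. Every lower bound on OPT computable in quasi-polynomial time is below $\mathrm{OPT}/\log^{2-\varepsilon}n$ on infinitely many instances. Moreover, the value of the set partitioning relaxation over elementary routes cannot be approximated within $\log^{1-\varepsilon}n$ in quasi-polynomial time.*

*Proof.* See Appendix A. ∎

# 4 A quasi-polynomial algorithm for the general E-VRP-NL

We now allow a finite $T_{max}$ and asymmetric, unrelated matrices $t$ and $e$. Rounding the SoC to a uniform grid can make a route infeasible. We instead create slack by dropping customers, using the excess decomposition from orienteering (Bansal et al., 2004; Blum et al., 2007), and round relative to that slack.

Scale energy so that all $e_{uv}$ and all elements of $A$ are integers. Let $\Theta$ contain $0$ and the numbers $2^p/(2n)$, where $p\ge0$ is an integer and $2^p\le Q$. Let $\mathcal Q$ contain all numbers in $[0,Q]$ of the form

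$$a\pm e'\pm e''\pm e'''+j\theta, \tag{3}$$

where $a\in A$, the terms $e',e'',e'''$ are entries of the energy matrix, $\theta\in\Theta$, and $j$ is an integer with $|j|\le4n$. This set has polynomial size.

The *state graph* has node set $V\times\mathcal Q$ and two kinds of arcs.

1. For $u\ne v$ and $q'\le q-e_{uv}$, an arc from $(u,q)$ to $(v,q')$ of length $t_{uv}+g_v$, where $g_v=0$ for $v\in F_0$.
2. For $s\in F_0$, an arc from $(s,q)$ to $(s,q')$ of length $(C_s(q')-C_s(q))^+$.

Every walk in this graph is a schedule whose duration equals the length of the walk.

**Lemma 4.1.** *Let $R$ be a route and let $U\subseteq I$. The state graph contains a walk from $(0,Q)$ to $(0,0)$ whose length is at most the duration of $R$ and which visits at least a quarter of the customers of $U$ served by $R$.*

*Proof.* See Appendix A. ∎

We combine this lemma with a theorem of Chekuri and Pál (2005). Consider a digraph with nonnegative arc lengths, two end nodes, a length budget, and a nonnegative, monotone, integer-valued submodular function of the set of visited nodes. If the best walk within the budget has value $f^*$, their algorithm finds a walk within the budget of value $\Omega(f^*/\log(2+f^*))$. For polynomially bounded function values, it runs in quasi-polynomial time.

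**Theorem 4.1.** *The E-VRP-NL admits a quasi-polynomial-time algorithm that returns a feasible solution of total duration $O(\log^2n)\,\mathrm{OPT}$.*

*Proof.* See Appendix A. ∎

# 5 A polynomial algorithm for linear or identical charging functions

Throughout this section the instance is basic. Service times add a constant to the objective, so we omit them. A solution is then a closed schedule from $o=(0,Q)$ that visits every customer.

## 5.1 Hops and loops

A *hop* leads from an anchor $(s,a)$ to an anchor $(s'',a'')$. It consists of a drive of length $L'$ to some $s'\in F_0$, a stop at $s'$, and a drive of length $L''$ to $s''$. Either drive may be empty. The hop is feasible if $L'\le a$ and $a''+L''\le Q$, and its duration is

$$L'+L''+\big(C_{s'}(a''+L'')-C_{s'}(a-L')\big)^+. \tag{4}$$

Shortening either drive preserves feasibility and does not increase (4).

If each trip of a schedule between anchors has an anchor at one end, then cutting at these anchors decomposes the schedule into hops. By Lemma 2.1, the minimum duration $\mathrm{dist}(y,y')$ between two anchors can therefore be found by a polynomial-time shortest path computation over hops with direct drives. We write $\Delta(y,y')=\mathrm{dist}(y,y')+\mathrm{dist}(y',y)$. This function is symmetric and satisfies the triangle inequality.

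A *loop* with *base* $z$, where $z$ is an anchor, consists of a fastest schedule from $z$ to an anchor $y$, a hop from $y$ to an anchor $y'$, and a fastest schedule back to $z$. One drive of the hop is *marked*, and the other is direct. The loop *covers* the customers on its marked drive. Its *type* specifies $z$, $y$, $y'$, the stop of the hop, and which drive is marked. A *class* consists of all loops whose types belong to a given list.

There are polynomially many types. For a fixed type, (4) turns a bound on the duration into a bound on the length of the marked drive. Bansal et al. (2004) give a polynomial-time 3-approximation for the maximum prize of a path with prescribed ends and bounded length in a symmetric metric. Given a class, a duration bound, and a set of customers, we can thus find a loop covering at least a third as many of these customers as the best such loop. We call this procedure the *search*.

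**Definition 5.1.** *A class is* local *if any two of its loops that cover a common customer satisfy $\Delta(z,z')\le3(c+c')$, where $z,z'$ are their bases and $c,c'$ their durations. A family of loops is* $Z$-bounded *if its total duration is at most $Z$ and some tree on anchors, of $\Delta$-weight at most $Z$, contains $o$ and all its bases.*

**Lemma 5.1.** *Suppose that we are given a local class, a nonempty set $U\subseteq I$, and $Z>0$. If some $Z$-bounded family in the class covers at least half of $U$, then we can find in polynomial time a closed schedule from $o$ of duration $O(Z)$ that visits at least a quarter of $U$.*

*Proof.* See Appendix A. ∎

## 5.2 The approximation guarantee

For linear charging, locality comes from a symmetry: a schedule can be run backward, with SoC $Q-q$ in place of $q$, in the same amount of time. This symmetry fails for the functions of Section 3. For identical functions, a different argument applies.

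**Lemma 5.2.** *If all charging functions are linear, then the loops with a base of the form $(s,Q/2)$ form a local class. This class contains a $6\,\mathrm{OPT}$-bounded family that covers $I$.*

**Lemma 5.3.** *If all CSs have the same charging function, then there are two explicitly given local classes and two $2\,\mathrm{OPT}$-bounded families, one in each class, that together cover $I$.*

*Proofs.* See Appendix A. ∎

For an arbitrary basic instance, let $\kappa$ be the largest ratio between two slopes of the same function $C_s$, $s\in F$. Let $\omega$ be the largest ratio between the slopes of two CSs at the same SoC. In the instances of Section 3, both parameters equal $4m$.

**Theorem 5.1.** *Basic instances admit a polynomial-time $O(\min\{\kappa,\omega\}\log n)$-approximation. In particular, the ratio is $O(\log n)$ if all charging functions are linear, with arbitrary rates, or if all CSs have the same charging function.*

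*Proof.* See Appendix A. ∎

# 6 Conclusions

Unless NP has randomized quasi-polynomial-time algorithms, the best ratio attainable for the E-VRP-NL in quasi-polynomial time lies between $\log^{2-\varepsilon}n$ and $O(\log^2n)$. The lower bound already holds on basic instances. On these instances, removing either nonlinearity or the differences between CSs makes the ratio $O(\log n)$ attainable in polynomial time.

These are worst-case results. For any fixed set of technologies, Theorem 5.1 gives a logarithmic ratio on basic instances. We do not know whether that theorem extends to a binding duration limit, or whether the general E-VRP-NL admits a polylogarithmic ratio in polynomial time.

# A Proofs

⋆ *Proof of Lemma 2.1.* Keep the walk and the end states. Choose a subset of the stops containing both ends, together with departure values, so as to minimize (1). Among the minimizers, take one with the fewest stops. We call such a schedule *reduced*.

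In a reduced schedule, $b_j>a_j$ at every intermediate stop. Otherwise we could postpone any discard and remove that stop.

Fix all departure values except $b_j$. Expression (1) is continuous and piecewise linear in $b_j\in[L_j,Q]$. Each of its kinks, and each end of the interval, satisfies one of

$$b_j\in A,\qquad a_{j+1}\in A,\qquad b_j=a_j,\qquad a_{j+1}=b_{j+1}.$$

Move $b_j$ to a minimizer of this form. The schedule remains reduced. Hence the last two cases can occur only at an end of the schedule, where they imply one of the first two. Applying this step to each $j$ in turn proves the lemma. ∎

⋆ *Proof of Proposition 3.1.* For the upper bound, follow an $r$–$z$ path. At each intermediate node $v$, charge to $h$ at $v^-$, drive to $v^+$, charge fully, and traverse the next arc. This takes at most 4 time units. At $z^-$, charge fully and drive to the depot. The route serves all colors of the path and lasts at most $1+4(m-1)+\kappa+1\le2\kappa$.

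For the lower bound, expand every drive of an optimal solution into a shortest path of the network. Cut the resulting walks at every passage through a CS or the depot, and call the pieces *moves*. A move is either one edge or two edges meeting at a customer. Its length is at most 1. Unless it is an edge $v^-v^+$, its length is at least $1-\mu$. In particular, every move has length at least $h$.

Call a move *costly* if it starts at some $v^-$ and is not the edge $v^-v^+$. Before a costly move, the EV arrives at $v^-$ with SoC at most $1-h\le1-2\mu$. It leaves with SoC at least $1-\mu$. Since $1-2\mu\ge h$, it charges there for at least $\mu\kappa$ time units. The number $k$ of costly moves thus satisfies $\mu\kappa k\le\mathrm{OPT}$.

Associate both $v^-$ and $v^+$ with the node $v$ of $D$. A move that is not costly is of one of three kinds.

- It uses an edge $v^-v^+$, and so stays at $v$.
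- It follows an uncolored arc forward.
- It enters a customer $i$ by the long edge of an arc $a$. Its second edge then has length at most $\frac12-x_a$, so it is the short edge of an arc $b\ge a$ of color $i$. By Definition 3.1, $D$ contains a path that begins with $a$ and ends with $b$.

Hence each maximal run of such moves yields a path of $D$ containing every color visited by the run. This path extends to an $r$–$z$ path.

None of the three kinds of move ends at the depot. Every run is therefore followed by a costly move, and there are at most $k$ runs. A costly move visits at most one customer, whose color is covered by one further path. Thus $\chi(D)\le2k\le2\,\mathrm{OPT}/(\mu\kappa)$. ∎

⋆ *Proof of Lemma 3.1.* (a) Let $\sigma$ satisfy every edge. Consider the path that uses copy $(v,\rho,\sigma(v))$ in each slot $(v,\rho)$ and follows the same rule inside each copy. Since $\pi_{xy}(\sigma(x))=\sigma(y)$, rule (2) selects either $(x,\sigma(x)+s,\sigma(x))$ or $(y,\sigma(y)+s,\sigma(y))$. The path traverses both copies, so the claim follows by induction.

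(b) Let $p_k=k/(k+8)$, and use the convention $0^0=1$. We prove by induction on $k\le H$ that $Z_k$ misses any $t\le K$ given paths, not necessarily distinct, with probability at least $p_k^t$. This suffices because $p_H^K=(1+8/H)^{-K}\ge\exp(-8K/H)$. The cases $k=0$ and $t=0$ are immediate. Assume that $k,t\ge1$, and write $p=p_{k-1}$.

Let $t_s(v,\sigma)$ be the number of paths through copy $(v,\sigma+s,\sigma)$. For the random edge and shift, define

$$W=\sum_{\sigma}t_s(x,\sigma)+\sum_{\sigma}t_s(y,\sigma).$$

Each of the $|\Sigma|$ slots of a vertex carries $t$ paths, and each copy corresponds to exactly one shift. Hence $\mathbb E[W]=2t$.

Let $\Lambda_s(v)=\{\sigma:t_s(v,\sigma)>0\}$. Call the choice of edge and shift *bad* if $\pi_{xy}(\Lambda_s(x))$ meets $\Lambda_s(y)$, and *good* otherwise. For fixed $s$, label each vertex $v$ independently and uniformly from $\Lambda_s(v)$, or arbitrarily if this set is empty. A bad edge with $W\le w$ is then satisfied with probability at least $4/w^2$. Such edges therefore form a fraction at most $\gamma w^2/4$ of $E$. With $w=4K/\eta$, Markov's inequality gives

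$$\Pr[\text{bad}]\le\frac{2t}{w}+\frac{\gamma w^2}{4}\le\eta.$$

Fix a good choice. For $\tau\in\Sigma$, set

$$\alpha_\tau=\sum_{\sigma:\,\pi_{xy}(\sigma)=\tau}t_s(x,\sigma),\qquad \beta_\tau=t_s(y,\tau).$$

At least one of these two numbers is zero. We apply the induction hypothesis in each selected copy and average over $S$. The conditional probability of missing all paths is at least

$$\prod_{\tau}\frac{p^{\alpha_\tau}+p^{\beta_\tau}}{2}\ \ge\ \prod_\tau\Big(\frac{1+p}{2}\Big)^{\alpha_\tau+\beta_\tau}=\Big(\frac{1+p}{2}\Big)^{W},$$

where the inequality uses the convexity of nonnegative integer powers.

We have $\mathbb E[W\mid\text{good}]\le2t/(1-\eta)\le(2+4\eta)t$. By Jensen's inequality, the unconditional probability is at least

$$(1-\eta)\Big(\frac{1+p}{2}\Big)^{(2+4\eta)t}\ \ge\ \Big[(1-4\eta)\Big(\frac{1+p}{2}\Big)^2\Big]^t.$$

Here we used $t\ge1$ and $2^{-4\eta}\ge1-3\eta$. Finally, let $u=1-p=8/(k+7)$. Since $4\eta\le u^2/8$, the bracket is at least

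$$1-u+\frac{u^2}{4}-4\eta\ \ge\ 1-u+\frac{u^2}{8}\ \ge\ 1-\frac{u}{1+u/8}=p_k. \qquad ∎$$

⋆ *Proof of Theorem 3.1.* (a) Take a set cover instance with sets $S_0,\dots,S_{l-1}$. Build $l$ slots in series, each consisting of $l$ parallel branches. Branch $j$ of slot $\rho$ is a path with one arc of color $(u,\rho-j\bmod l)$ for each $u\in S_j$. Each color occurs at most once per slot, so this is a chain covering instance.

A set cover of size $k$ gives $k$ covering paths, each using the same branch in every slot. Conversely, $k$ covering paths use at most $kl$ branches. For some residue $s$, at most $k$ of these branches satisfy $\rho-j\equiv s$. They contain all colors $(u,s)$, so their sets form a cover. Thus $\chi$ equals the minimum size of a set cover.

Set cover is NP-hard to approximate within a constant times the logarithm of the instance size (Dinur and Steurer, 2014). Our construction has polynomial size, so Proposition 3.1 proves (a).

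For (b) and (c), take a 3SAT formula of sufficiently large size $N$ and an integer $H\ge\log N$. Set

$$B=\lceil\log H\rceil\lceil\log N\rceil,\qquad K=H^2B.$$

The value $\gamma$ of Lemma 3.1 is $H^{-O(1)}$, so the corresponding label cover instance has $M=2^{O(B)}$. Draw $n=2\cdot3^{8HB}M^H$ independent samples of $Z_H$, and give each sample its own color. Replace every arc that belongs to some sample by a path with one arc for each of its colors. This gives a chain covering instance of size $2^{O(HB)}$, and

$$\log n=\Theta(HB),\qquad K=\Theta(\log^2n/B). \tag{5}$$

If the formula is satisfiable, then $\chi=1$ by Lemma 3.1(a). Otherwise, Lemma 3.1(b) shows that $K$ fixed paths cover all colors with probability at most $(1-3^{-8HB})^n\le\exp(-2M^H)$. The union of such paths is one of at most $2^{M^H}$ arc sets of $D_H$. Hence $\chi>K$ with probability at least $2/3$. By Proposition 3.1, an approximation ratio below $\mu K/4$ distinguishes the two cases.

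For (b), take $H=\lceil\log^cN\rceil$ with a constant $c>\max\{1,2/\varepsilon\}$. The reduction takes quasi-polynomial time. Moreover, $B=O((\log n)^{1/c}\log\log n)=o(\log^\varepsilon n)$, so (5) proves the claim.

For (c), we take a polynomially large height, in the spirit of Grandoni et al. (2018). Let $H=\lceil N^{\delta'}\rceil$ for a constant $\delta'>0$. Then $B=O((\log\log n)^2)$, so the assumed ratio is $o(K)$. Given $\delta>0$ and a quasi-polynomial-time algorithm, the total running time is $2^{O(N^\delta)}$ when $\delta'$ is small enough. ∎

⋆ *Proof of Corollary 3.1.* A lower bound violating the first statement would estimate OPT within $\log^{2-\varepsilon}n$ on all large instances, contrary to Theorem 3.1(b).

The set partitioning relaxation has value at most OPT and at least the value of the set covering relaxation. The latter is at least $\mathrm{OPT}/(1+\ln n)$ (Chvátal, 1979), since repeated customer visits can be skipped. Approximating the set partitioning value within $\log^{1-\varepsilon}n$ would therefore estimate OPT within $O(\log^{2-\varepsilon}n)$. This contradicts Theorem 3.1(b) applied with $\varepsilon/2$. ∎

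⋆ *Proof of Lemma 4.1.* View $R$ as a schedule from $(0,Q)$ to $(0,0)$ and apply Lemma 2.1. We replace each trip separately. Consider a trip from $s$ to $s'$ with energy $L$. If it serves no customer of $U$, replace it by a direct drive.

Otherwise, let $v_1,\dots,v_k$ be its customers in $U$, in order. Let $v_l$ maximize $\psi(v)=e_{sv}+e_{vs'}$ among them, and set $\xi=L-\psi(v_l)$. This is an integer in $[0,Q]$. For $1\le j<k$, define

$$r_j=\begin{cases}e_{sv_j}+e_{v_jv_{j+1}}-e_{sv_{j+1}}&\text{if }j<l,\\ e_{v_jv_{j+1}}+e_{v_{j+1}s'}-e_{v_js'}&\text{if }j\ge l.\end{cases}$$

These numbers are nonnegative by the triangle inequality, and telescoping gives $\sum_jr_j\le\xi$.

Each of the sequences $v_1,\dots,v_l$ and $v_l,\dots,v_k$ splits into at most two intervals whose internal values $r_j$ sum to at most $\xi/2$. Indeed, we can take the longest initial interval with this property, followed by the remainder. One of these intervals, say $v_\alpha,\dots,v_\beta$, contains at least $k/4$ customers. Replace the trip by $s,v_\alpha,\dots,v_\beta,s'$. Its driving and service times do not increase.

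If $\xi=0$, take $\theta=J=0$. Otherwise, choose $\theta\in\Theta$ with $\xi/(4n)<\theta\le\xi/(2n)$. Round each internal value $r_j$ up to a multiple of $\theta$, discarding the difference on the corresponding arc. The rounded values sum to $J\theta\le\xi/2+n\theta\le\xi$, so $J\le4n$.

Suppose that the interval comes from the first sequence. The energy used from $s$ to $v_j$ is then $e_{sv_j}+J_j\theta$ for an integer $0\le J_j\le J$. The whole trip uses $\psi(v_\beta)+J\theta$. If the interval comes from the second sequence, the energy used from $v_j$ to $s'$ is $e_{v_js'}+J_j\theta$, again with $0\le J_j\le J$. The whole trip then uses $\psi(v_\alpha)+J\theta$. In both cases the total is at most $\psi(v_l)+\xi=L$.

Keep the SoC at an anchored end of the original trip. The new departure SoC is no higher than before, and the new arrival SoC is no lower. All SoC values on the new trip therefore lie in $[0,Q]$, and by the previous paragraph they have the form (3). No term of (1) increases. The new trips and the stops between them thus form the required walk. ∎

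⋆ *Proof of Theorem 4.1.* Let $U$ be the set of unserved customers. The number of customers of $U$ represented in a set of states is a monotone submodular function with values at most $n$.

Run the algorithm of Chekuri and Pál on the state graph, from $(0,Q)$ to $(0,0)$, with budget $0$ and with the budgets $\min\{2^p,T_{max}\}$ for integers $p$. Polynomially many values of $p$ suffice. Indeed, a positive walk length is at least the smallest positive arc length, and any walk can be shortened to at most $n+1$ simple paths without losing customers. Among the returned walks that visit $U$, keep one with the smallest length per newly served customer. Remove these customers from $U$ and repeat.

Some route of an optimal solution has duration at most $\mathrm{OPT}/|U|$ per customer of $U$ that it serves. By Lemma 4.1, the selected walk has length $O(\log n)\,\mathrm{OPT}/|U|$ per new customer. Summing over the customers in the order in which they are served gives a total of

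$$O(\log n)\,\mathrm{OPT}\sum_{j=1}^n\frac1j=O(\log^2n)\,\mathrm{OPT}.$$

Every selected walk is energy-feasible and lasts at most $T_{max}$. Section 2.2 converts these walks into a feasible solution. ∎

⋆ *Proof of Lemma 5.1.* Let $u=|U|$ and $\theta=12Z/u$. We run phases $k=u,u-1,\dots,1$. In phase $k$, call the search with duration bound $\theta k$ on the unassigned customers of $U$. If the returned loop covers at least $k$ of them, select it, assign exactly $k$ of them to it, and repeat. Otherwise, end the phase. The bounds $\theta k$ of all selected loops sum to at most $\theta u=12Z$.

Consider a loop $\ell$ of the assumed family, with duration $c_\ell$. Let $k_\ell=\max\{1,\lceil c_\ell/\theta\rceil\}$, which is at most $u$. When phase $k_\ell$ ends, $\ell$ covers at most $3(k_\ell-1)\le3c_\ell/\theta$ unassigned customers. These quantities sum to at most $u/4$ over the family. Hence at least $u/4$ customers are covered by some loop $\ell$ of the family and are assigned in a phase $k\ge k_\ell$.

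Consider a loop selected in phase $k$ that receives such a customer. By locality, its base is within $\Delta$-distance $3(\theta k+c_\ell)\le6\theta k$ of the base of $\ell$. Attach each such selected loop once to the tree of the family. The resulting tree has weight at most $Z+6\theta u=73Z$.

Now place one point at $o$ and, for each assigned customer, one point at the base of its selected loop. Shortcutting a traversal of the preceding tree shows that some tree of weight $O(Z)$ on these points contains $o$ and at least $\lceil u/4\rceil$ other points. Finding a lightest tree of this kind is the rooted $k$-MST problem, which has a polynomial-time 2-approximation (Garg, 2005).

Traverse each edge of the computed tree in both directions, and execute once each selected loop whose base is reached. This closed schedule has duration $O(Z)$ and visits at least $u/4$ customers of $U$. ∎

⋆ *Proof of Lemma 5.2.* Call $(v,Q/2)$ the *half state* of $v$. Reverse a schedule and replace each SoC $q$ by $Q-q$. Drives remain drives, discards remain discards, and each charging operation adds the same amount at the same CS. By linearity, the duration is unchanged. A schedule between two half states can therefore be reversed at equal cost.

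We first prove locality. Suppose that a loop of duration $c$, based at a half state $z$, visits customer $i$ with SoC $q$. If $q\ge Q/2$, its first part followed by a discard leads from $z$ to $(i,Q/2)$. Otherwise, a discard followed by its second part leads from $(i,Q/2)$ to $z$. By reversal, both directions take time at most $c$ in either case. Two loops covering $i$ thus satisfy $\Delta(z,z')\le2(c+c')$.

We now construct the family. Take a reduced optimal schedule that starts and ends at $(0,Q/2)$. Let $p_j$ be the slope of $C_{s_j}$, which is zero at the depot. Since $b_j>a_j$ at all intermediate stops, the duration is locally linear in $b_j$ with slope $p_j-p_{j+1}$.

As in Khuller et al. (2011), raise $b_j$ to $Q$ if $p_j\le p_{j+1}$, and lower it to $L_j$ otherwise. The schedule stays reduced during this change, so no intermediate stop becomes void. Call the trip *rising* in the first case and *falling* in the second. Rising trips leave full, and falling trips arrive empty.

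Whenever a falling trip is followed by a rising trip, the EV charges from $0$ to $Q$. Cut the schedule at the half state of each such stop. Each resulting *piece* joins two half states and consists of rising trips followed by falling trips. In each piece, call the last rising trip and the first falling trip, if any, *central*. Call the other trips *plain*.

A plain rising trip $j$ is followed by another rising trip, so stop $j+1$ adds exactly $L_j$ units of energy. A plain falling trip $j$ is preceded by another falling trip, so stop $j$ adds exactly $L_j$ units. In both cases this stop lasts $\max\{p_j,p_{j+1}\}L_j$. Distinct plain trips correspond to distinct stops.

For each plain trip $j$, define an *auxiliary schedule*. It starts at $(s_j,Q/2)$, charges to $\max\{Q/2,L_j\}$, drives the trip, and charges to $Q/2$ at $s_{j+1}$. It adds $L_j$ units in total, so it lasts at most $(1+\max\{p_j,p_{j+1}\})L_j$. The auxiliary schedules therefore have total duration at most OPT.

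Regard the pieces and the auxiliary schedules as edges between half states. The pieces form a closed walk through $(0,Q/2)$. Within each piece, the plain rising trips form a path from its start, and the plain falling trips form a path to its end. This graph is thus connected. By reversal, its $\Delta$-weight is at most $4\,\mathrm{OPT}$. We can attach $o$ at no cost.

Every trip of a piece or an auxiliary schedule has an anchor at one end. Each of these schedules therefore decomposes into hops. If such a schedule lasts $c$, then any one of its trips is the marked drive of a loop based at its start and lasting at most $2c$, since we can return by reversal. Use the auxiliary schedule for each plain trip and the whole piece for each central trip. The resulting loops cover $I$ and have total duration at most $2\,\mathrm{OPT}+4\,\mathrm{OPT}$. Their bases belong to the connected graph above. ∎

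⋆ *Proof of Lemma 5.3.* Let $C$ be the common function and let $f(L)=L+C(L)$. If $s,s'\in F_0$ are at distance at most $L\le Q$, then

$$\mathrm{dist}((s,0),(s',0))\le f(L). \tag{6}$$

The first class consists of all loops based at $o$. It is trivially local.

A loop of the second class is based at $(s,0)$ for some $s\in F$. It charges at $s$, follows a marked drive of length $L$ to an anchor $(s',0)$, and returns to its base. By (6), its duration lies between $f(L)$ and $2f(L)$.

Suppose that two loops of the second class cover the same customer. Let their durations be $c,c'$ and their marked lengths be $L\ge L'$. Each marked drive has an end within half its length of the common customer. These two ends are at distance at most $L$. Each loop passes through the empty states at both ends of its marked drive. By (6), the two bases are within $\Delta$-distance $c+2f(L)+c'\le3(c+c')$. The second class is therefore local.

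Now take a route of an optimal solution, in reduced form, with $b_0=Q$ and with intermediate stops in $F$. For $1\le j<r-1$, its duration depends on $b_j$ through $C(b_j)-C(b_j-L_j)$, which is nondecreasing by convexity. For $j=r-1\ge1$, it depends on $b_j$ through $C(b_j)$. We can thus lower $b_j$ to $L_j$ for every $j\ge1$. No stop becomes void, since the schedule stays reduced. All trips except possibly trip 0 now arrive empty, so the route decomposes into hops.

Cover trip 0 and trip 1, if present, by loops of the first class, each no longer than the route. Every trip $j\ge2$, together with the charging operation before it, takes time $f(L_j)$. Cover it by a loop of the second class of duration at most $2f(L_j)$. These trips form a path that ends at the depot. By (6), their bases can be connected to $o$ with $\Delta$-weight at most $2\sum_{j\ge2}f(L_j)$. Summing over the routes proves the lemma. ∎

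⋆ *Proof of Theorem 5.1.* First suppose that the functions are all linear or all identical. For each customer, compute the shortest loop based at $o$ that covers it, by enumerating the types. Let $\lambda$ be the largest of these durations. By Lemma 2.1, an optimal solution decomposes into hops, so $\lambda\le\mathrm{OPT}\le n\lambda$. If $\lambda=0$, these loops form an optimal solution. Otherwise, one of the $O(\log n)$ values $Z=6\lambda2^p$, with $0\le p\le\lceil\log_2n\rceil$, lies in $[6\,\mathrm{OPT},12\,\mathrm{OPT}]$.

Let $U$ be the set of unserved customers. Run the procedure of Lemma 5.1 for each of these values of $Z$ and for each class of Lemma 5.2 or Lemma 5.3. Keep the shortest returned schedule that visits at least a quarter of $U$. At most two families cover $I$, so one of them covers at least half of $U$. The schedule we keep therefore exists and has duration $O(\mathrm{OPT})$. After $O(\log n)$ repetitions, all customers are served.

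For an arbitrary basic instance, we can replace each $C_s$ by the linear function with its largest slope. Alternatively, we can replace all $C_s$, $s\in F$, by the convex function whose slope is the pointwise maximum of their slopes. These changes multiply the duration of any schedule by a factor in $[1,\kappa]$ and $[1,\omega]$, respectively. They do not affect feasibility, because $T_{max}=\infty$. Applying the preceding algorithm to the modified instance with the smaller parameter gives the stated ratio. ∎
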